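# Simultaneous perturbation stochastic approximation: how much can measurement-free steps gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SPSA1-A of Li, Xia and Xu adds a measurement-free step to each SPSA iteration, but has the same limit law as SPSA. We determine how much such steps can gain. We assume gains $a/k^\alpha$ and $c/k^\gamma$ with $0<2\gamma<\alpha\le1$, a known number $N$ of iterations, Gaussian noise, and access to the measured differences only. The objective is strongly convex in dimension $n\ge2$, with bounded derivatives of orders $2$ to $p$, where $p\ge3$. With one optimally chosen step of the SPSA1-A form per iteration, the minimax root mean squared error has exact order $N^{-r}$, where
$$r=\min\{\alpha-2\gamma,\ 1/2-\gamma,\ (p-1)/(2p)\}.$$
If $\alpha-\gamma>1/2$, no number of measurement-free steps, of any length, gives a better order. For the customary exponents $(0.602,0.101)$, the rate improves from $N^{-0.2}$ to $N^{-1/3}$ when $p=3$, and to $N^{-0.399}$ when $p\ge5$.

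## 1 Introduction

The problem studied here is
$$({\rm P})\qquad \min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth, has gradient $g$ and minimizer $x^*$, and can only be measured with noise. Stochastic approximation moves the iterate against an estimate of $g$. Kiefer and Wolfowitz [1] built this estimate from finite differences. Spall's simultaneous perturbation stochastic approximation (SPSA) [2] uses a single difference, taken along a uniformly random vertex $\xi_k$ of $Q=\{-1,1\}^n$:
$$\hat g_k=\frac{\Delta_k}{2c_k}\xi_k,\qquad \Delta_k=D_{\xi_k}(x_k,c_k)+\sigma Z_k,\qquad D_\xi(x,t)=f(x+t\xi)-f(x-t\xi).$$
Here $\sigma Z_k$ is the noise in the difference. The step size and the perturbation size are
$$a_k=a/k^\alpha,\qquad c_k=c/k^\gamma,$$
and $(\alpha,\gamma)=(0.602,0.101)$ is the customary choice [3].

The accuracy of these methods has been improved in several ways. Under suitable conditions on the gains, weighted averages of Kiefer–Wolfowitz iterates have error of order $k^{-\min\{2\gamma,1/2-\gamma\}}$ [4, 5]. Reweighting differences of varying size improves the constant in gradient estimation [6]. For $p$ times differentiable functions, Fabian [7] introduced higher-order differences, and Polyak and Tsybakov [8] obtained the minimax order $k^{-(p-1)/(2p)}$. Its constant is polynomial in the dimension [9, 10]. These last methods design the perturbation sizes according to $p$.

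Other work reduces the number of measurements per iteration [11, 12, 13]. Li, Xia and Xu [14] do so by inserting a step that needs no measurement, which we call a *free step*. Their algorithm SPSA1-A is
$$x_{k+1}=x_k-a_kv_k,\qquad v_k=w_k(\hat g_k+u_k),\tag{1}$$
where $u_k$ is uniform on the half-cube $\{d\in Q:d^T\hat g_k\ge0\}$. The counting argument for their Lemma 1 shows that, for $d$ uniform on $Q$ and $\zeta\in Q$,
$$E[d\mid d^T\zeta\ge0]=\rho\zeta,\qquad 0<\rho\le 2^{1-n}\binom{n-1}{\lfloor n/2\rfloor}.\tag{2}$$
Their analysis takes $w_k=\|\hat g_k\|_\infty/(\rho+\|\hat g_k\|_\infty)$, and their experiments take $w_k=1$. We allow either choice. With $\beta=\alpha-2\gamma$, they show that $k^{\beta/2}(x_k-x^*)$ has the same normal limit as for SPSA. Their free step thus gives no asymptotic gain, which raises a question.

*If the gains and the measured step are left unchanged, how much can be gained by choosing the free steps well?*

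The obstacle is that the rule controls only the centre of each difference. The spacing $c_k$ may be far too large, and the direction $\xi_k$ is drawn after the centre is fixed.

We answer the question for smooth strongly convex functions, Gaussian noise and a known horizon $N$, among rules that see the measured differences. Put
$$s=\min\Big\{\frac12-\gamma,\ \frac{p-1}{2p}\Big\}.$$
The best choice of $u_k$ in the same half-cube gives error of exact order $N^{-\min\{\beta,s\}}$. Arbitrary free steps give $N^{-s}$. The usual condition $\sum(a_k/c_k)^2<\infty$ implies $\beta>s$, so one free step then achieves the best possible order.

In particular, if $\beta>s$, the minimax order of [8] is attained for every $0<\gamma\le1/(2p)$. For $\gamma<1/(2p)$ this order is smaller even than $c_N^{p-1}$, the bias of a higher-order difference with spacing $c_N$. We show that the mean squared error then carries a factor $2^{n(p-1)/p}$, up to a polynomial in $n$.

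Section 2 gives the algorithm and the matching bounds. Section 3 evaluates them for common gains, and Section 4 concludes.

**Notation.** $H$ is the Hessian of $f$, $e_i$ is the $i$-th unit vector, and $\mathbf 1$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean or operator norm. Signs are taken componentwise, with $\operatorname{sgn}0=1$. $E_k$ is expectation given everything that precedes the draw of $\xi_k,Z_k$. Constants $C$ and all $O,o$ terms are uniform in $f$ and in the rule. Constants $C_0$ are also independent of $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-q})$ for every $q$. Throughout, $n$ is fixed and $N$ is large.

## 2 SPSA with a steered free step

We keep recursion (1) and change only the choice of $u_k$.

### 2.1 The new algorithm

The construction rests on three observations.

- (a) Near $x^*$ the measured step has mean $o(a_k)$, while the free step has length of order $a_k$. The free step can therefore steer the iterate.
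- (b) Steering errors are observed, so their running sum can be fed back and kept small.
- (c) As $c_k$ decreases, a slow motion of the iterate can hold one measurement point fixed. The other then sweeps a segment that can be much shorter than $c_k$.

The identity behind (c) is
$$D_\xi\big(z+(2c_j-c_k)\xi,\ c_k\big)=f(z+2c_j\xi)-f\big(z+2(c_j-c_k)\xi\big).\tag{3}$$
Its first term does not depend on $k$, so we can differentiate $f$ at $z$ with a bandwidth of our own choice. For (a) we use the sign feedback of stochastic control [15, 16], and (b) is standard integral feedback. The differentiation weights are a discrete form of the kernels in [8].

Fix $\tau\in(0,1/6]$, let $\mu$ be the modulus of strong convexity, and put
$$k_0=\lceil\tau N\rceil,\qquad \epsilon_0=\tfrac14\min\{\gamma,\beta,a\mu\},\qquad \epsilon=\frac{\min\{\epsilon_0,s\}}{2p},\qquad J=\lceil1/\epsilon\rceil,$$
$$\eta=\max\Big\{\gamma,\ \min\Big\{\frac1{2p},\frac{3\beta}4\Big\}\Big\},\qquad b_k=\frac{\sigma^2a_k}{8c_k^2}\asymp k^{-\beta}.$$

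**Steering.** Given a target $m_k$, let $\theta_k=\operatorname{sgn}(x_k-m_k)$. Take $u_k=\theta_k$ if $\theta_k^T\hat g_k\ge0$, and otherwise draw $u_k$ as in SPSA1-A. The *cube variant* always takes $u_k=\theta_k$.

The target $m_k$ is chosen before $\xi_k$ is drawn, and must satisfy
$$m_{k_0}=x_{k_0},\qquad \|m_{k+1}-m_k\|\le\frac{a_N}{\log N},\qquad \|m_k-m_{k_0}\|\le\frac1{\log N}.\tag{4}$$
If an instruction below would violate (4), the target is frozen for the rest of the run.

To follow a *plan* $\bar x_k$ with $\bar x_{k_0}=x_{k_0}$, we use
$$m_k=\bar x_k-\lambda S_k,\qquad S_k=\sum_{j=k_0}^{k-1}(x_j-\bar x_j),\qquad \lambda=\frac{c_N^2}{\log^4N}.\tag{5}$$

**Sweeps.** To estimate $\xi^Tg(z)$ for a vertex $\xi$, reserve a *slot* of $W\asymp N$ consecutive iterations. Set
$$h=\begin{cases}c_NW/(4N),&\eta=\gamma,\\ 2^{n/(2p)}N^{-\eta},&\eta>\gamma,\end{cases}\qquad M=\Big\lfloor\frac{Nh}{c_N}\Big\rfloor,\qquad K=\Big\lfloor\frac W{4M}\Big\rfloor.$$
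Divide the last $2KM$ iterations of the slot into blocks of length $M$. The even-numbered blocks are *sweeps*. On a sweep starting at time $j$, let
$$\bar x_k=z+(2c_j-c_k)\xi,\qquad t_k=c_j-c_k.$$
Outside the sweeps, interpolate the plan linearly. On each sweep, let $(\omega_k)$ be the solution of least Euclidean norm of
$$\sum_k\omega_kP(t_k)=-\tfrac12P'(0)\quad\text{for all polynomials $P$ of degree less than $p$}.\tag{6}$$
Summing over all $K$ sweeps, define
$$\partial_\xi(z)=\frac{2^n}K\sum_k\omega_k\,1\{\xi_k=\xi\}\,\Delta_k.$$
With $n+1$ slots we obtain a gradient estimate $\check g(z)$, whose $i$-th component is $\frac12[\partial_{\mathbf 1}(z)-\partial_{\mathbf 1-2e_i}(z)]$.

**Algorithm 1 (steered SPSA1-A).** *Input:* $N,\tau,p,\mu$ and the gains. *Output:* $x_N$.

1. Run SPSA1-A until time $k_0$ and set $z_0=x_{k_0}$. From then on, steer towards the target (5).
2. Use consecutive slots of length $W=\lfloor\tau N/(2(n+1)(n+1+J))\rfloor$ to form the matrix $\hat H$ with columns $N^\epsilon[\check g(z_0+N^{-\epsilon}e_i)-\check g(z_0)]$. Replace it by the identity if it is singular.
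3. With further such slots, compute $z_{j+1}=z_j-\hat H^{-1}\check g(z_j)$ for $0\le j<J$. This ends before time $2\tau N$. Set $\hat z=z_J$.
4. Keep the plan constant until time $\lceil(1-\tau)N\rceil$.
5. Drop (5), and move the target linearly from its current position to $m_N=\hat z$.

### 2.2 Theoretical analysis

The following assumptions apply to all statements in this section. The proofs are in the Appendix.

**Assumption 1.** $a,c>0$, $0<2\gamma<\alpha\le1$, $n\ge2$ and $x_1=0$.

**Assumption 2.** $\sigma>0$, the $Z_k$ are standard normal, and all $Z_k,\xi_k$ are independent.

**Assumption 3.** For an integer $p\ge3$ and constants $0<\mu<L$, the function $f$ belongs to the class $\mathcal C$ of $C^p$ functions with
$$\mu I\preceq H(x)\preceq LI,\qquad \|\nabla^jf(x)\|\le L\quad(3\le j\le p)$$
for all $x$, and with $\|x^*\|\le1$.

A *rule* chooses $u_k\in\mathbb R^n$ from $N$, the data $(\xi_j,\Delta_j)_{j\le k}$ and independent randomness. Since $w_k>0$ a.s., a rule can place $x_{k+1}$ anywhere. This covers any number of free steps, and any averaging of the output.

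A *cube rule* has $\|u_k\|_\infty\le1$. A *half-cube rule* has $u_k\in Q$ and $u_k^T\hat g_k\ge0$, as in SPSA1-A and Algorithm 1. Taking $\inf\sup_{f\in\mathcal C}E\|x_N-x^*\|^2$ over these three classes of rules defines
$$R_N^{\rm all}\le R_N^{\rm cube}\le R_N^{\rm half}.$$

Lemma 1 separates the noise of one iteration from its drift. Write $d_k=1+\|x_k-x^*\|$.

**Lemma 1.** *Every cube rule satisfies*
$$\Big\|v_k-\frac{\sigma Z_k\xi_k}{2c_k}\Big\|\le Cd_k,\qquad \|E_kv_k-g(x_k)-E_ku_k\|\le C\sqrt{c_k}\,d_k.$$
*For SPSA1-A, $\|E_ku_k\|\le Cc_kd_k$. Under steering, $\|E_ku_k-\kappa\theta_k\|\le Cc_kd_k$ for a constant $\kappa\in[3/8,1]$. In the cube variant, $\kappa=1$.*

Lemma 2 gives stability and a preliminary rate.

**Lemma 2.** *For each $q\ge1$, every cube rule has $\sup_kEd_k^q\le C_q$, and SPSA1-A has $E\|x_k-x^*\|^q\le C_qk^{-q\epsilon_0}$. In particular, $\|z_0-x^*\|\le N^{-\epsilon}$ w.o.p.*

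Lemma 3 shows that steering reduces the fluctuations to order $N^{-\beta}$.

**Lemma 3.** *Run SPSA1-A until time $k_0$, and then steer towards any target satisfying (4). Then w.o.p.*
$$\max_{k_0\le k\le N}\|x_k-m_k\|\le b_N\log^2N.\tag{7}$$
*Moreover, $E\|x_N-m_N\|^2\le(2n\kappa^{-2}+o(1))b_N^2$.*

Call a plan *regular* as long as $\|\bar x_k-x^*\|\le CN^{-\epsilon}$ and $\|\bar x_{k+1}-\bar x_k\|\le CN^{-1-\epsilon}$. Lemma 4 shows that feedback keeps the steering errors from accumulating.

**Lemma 4.** *On the event (7), as long as (5) is used and the plan is regular, the target is not frozen and*
$$\|x_k-\bar x_k\|\le2b_N\log^2N,\qquad \|S_k\|\le b_Nc_N^{-2}\log^6N.$$

Lemma 5 bounds the error of one slot. Its bias depends on $h$ instead of $c_N$.

**Lemma 5.** *Suppose that $z$ is known at the start of a slot, and that w.o.p. $\|z-x^*\|\le CN^{-\epsilon}$ and the plan has been regular so far. Then w.o.p. the plan remains regular during the slot, and*
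$$|\partial_\xi(z)-\xi^Tg(z)|\le C_0n^{p/2}h^{p-1}+|Y|+o(b_N),\qquad EY^2\le\frac{C_02^n}{Wh^2}.$$
*The right side of the first inequality has $L^q$ norm $O(N^{-s})+o(b_N)$ for every $q$.*

We can now state the exact orders.

**Proposition 1.** *As $N\to\infty$,*
$$R_N^{\rm half}\asymp R_N^{\rm cube}\asymp N^{-2\min\{\beta,s\}},\qquad R_N^{\rm all}\asymp N^{-2s}.$$
*Algorithm 1 attains the order of $R_N^{\rm half}$. If $\sum(a_k/c_k)^2<\infty$, the three risks have the same order.*

More can be said when one of the three competing exponents is strictly the smallest.

**Proposition 2.**

*(i) If $\beta<s$, then*
$$R_N^{\rm cube}\sim\frac{na^2\sigma^4}{32c^4}\,N^{-2\beta}.$$
*The lower bound holds for each single $f\in\mathcal C$, even for rules that know $f$.*

*(ii) If $\beta>s$ and $\gamma>1/(2p)$, then*
$$R_N^{\rm all}\sim R_N^{\rm half}\sim\frac{n(1-2\gamma)\sigma^2}{4\mu^2c^2}\,N^{-(1-2\gamma)}.$$

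*(iii) If $\beta>s$ and $\gamma<1/(2p)$, then for each $n$ and all sufficiently large $N$,*
$$\frac1{C_0}\Big(\frac{2^n}N\Big)^{(p-1)/p}\le R_N^{\rm all}\le R_N^{\rm half}\le C_0n^{p+1}\Big(\frac{2^n}N\Big)^{(p-1)/p}.$$

The constant in (ii) corresponds to the variance of the weighted averages in [4, 5], whose bias is negligible for $\gamma>1/6$. Free steps extend it to all $\gamma>1/(2p)$, removing the bias at no asymptotic cost in variance.

The last result shows that knowledge of $N$ is necessary in case (iii).

**Proposition 3.** *If a rule that does not depend on $N$ satisfies $\sup_{f\in\mathcal C}E\|x_k-x^*\|^2\le Ck^{-2r}$ for all $k$, then*
$$r\le(p-1)\max\Big\{\gamma,\ \frac{1+2\gamma}{4p-2}\Big\}.$$
*For $\gamma<1/(2p)$, this bound is strictly smaller than $s$.*

The condition $\gamma>0$ is also necessary. If $c_k\equiv c$, adding a small multiple of $\sin(\pi e_1^Tx/c)$ to $(\mu+L)\|x\|^2/4$ moves the minimizer and changes no difference. No rule is then consistent on $\mathcal C$.

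## 3 Numerical examples

Table 1 evaluates the exponents for the two pairs $(\alpha,\gamma)$ used in the experiments of [14]. The entries are computed from the formulas; no simulations are reported.

**Table 1.** Exponent $r$ in the error $N^{-r}$.

| $(\alpha,\gamma)$ | $p$ | SPSA1-A: $\beta/2$ | Averaging: $\min\{2\gamma,\frac12-\gamma\}$ | Algorithm 1 | Best of all rules |
|---|---|---|---|---|---|
| $(0.602,0.101)$ | $3$ | $0.2$ | $0.202$ | $1/3$ | $1/3$ |
| $(0.602,0.101)$ | $4$ | $0.2$ | $0.202$ | $3/8$ | $3/8$ |
| $(0.602,0.101)$ | $\ge5$ | $0.2$ | $0.202$ | $0.399$ | $0.399$ |
| $(1,1/6)$ | $\ge3$ | $1/3$ | $1/3$ | $1/3$ | $1/3$ |

The first two rows fall under Proposition 2(iii), and the third under Proposition 2(ii). The limit theorem of [14] requires $\alpha-\gamma>1/2$ and $\alpha\le6\gamma$. In that range $\beta/2=\alpha/2-\gamma\le\alpha/3$, so free steps can improve its exponent if and only if $\alpha<1$.

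## 4 Conclusion

Under Assumptions 1–3 and with a known horizon, three things limit SPSA with one free step per iteration. The bounded length of the step gives the exponent $\alpha-2\gamma$. The noise in the differences gives $1/2-\gamma$. The smoothness of $f$ gives $(p-1)/(2p)$. The smallest of these is attained by changing only the choice of vertex in SPSA1-A.

The results are asymptotic, and the proofs need very large $N$, so we make no claim about practical performance. The exact constant in Proposition 2(iii) and the best exponent for rules that do not know $N$ are left open.

## Appendix A. Proof of Lemma 1

Assumption 3 and Taylor's formula give
$$|D_\xi(x_k,c_k)|\le Cc_kd_k,\qquad E_k\hat g_k=g(x_k)+O(c_k^2).\tag{8}$$
Write $v_k=\hat g_k+u_k-(1-w_k)\hat g_k-(1-w_k)u_k$. The last three terms are bounded, which proves the first inequality.

By (8), the conditional law of $(\xi_k,\Delta_k)$ is within total variation distance $Cc_kd_k$ of the law of $(\xi_k,\sigma Z_k)$. Under this reference law, $\hat g_k$ is symmetric and $\zeta=\operatorname{sgn}\hat g_k$ is uniform on $Q$.

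The vector $(1-w_k)\hat g_k$ is a bounded odd function of $\hat g_k$, so its conditional mean is $O(c_kd_k)$. Also $1-w_k\le\sqrt{c_k}$ unless $|\Delta_k|\le2\sqrt{c_k}$. Since $\Delta_k$ has a bounded conditional density, $E_k(1-w_k)\le C\sqrt{c_k}$. This proves the second inequality.

For the remaining claims it suffices to compute the mean of $u_k$ under the reference law. For SPSA1-A it is $\rho E\zeta=0$. For steering, put $P_+=P(\theta_k^T\zeta\ge0)\ge1/2$. Applying (2) twice, the mean is
$$P_+\theta_k+\rho E[\zeta\,1\{\theta_k^T\zeta<0\}]=P_+(1-\rho^2)\theta_k.$$
As $n\ge2$, (2) gives $\rho\le1/2$. Hence $\kappa=P_+(1-\rho^2)\ge3/8$. ∎

## Appendix B. Proof of Lemma 2

It suffices to treat even $q$. Put $y_k=x_k-x^*$. Let $\nu_k=1$ for a general cube rule and $\nu_k=k^{-\epsilon_0}$ for SPSA1-A. In both cases $a_k/c_k^2\le C\nu_k^2$, and Lemma 1 gives
$$\|E_kv_k-g(x_k)\|\le C\nu_k+C\sqrt{c_k}\|y_k\|,\qquad E_k\|v_k\|^j\le C_j(\|y_k\|^j+c_k^{-j}).$$
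Taylor's formula gives
$$\|y_{k+1}\|^q\le\|y_k\|^q-qa_k\|y_k\|^{q-2}y_k^Tv_k+C_q\big(a_k^2\|y_k\|^{q-2}\|v_k\|^2+a_k^q\|v_k\|^q\big).$$
Since $y_k^Tg(x_k)\ge\mu\|y_k\|^2$, Young's inequality yields, for large $k$,
$$\begin{aligned}E_k\|y_{k+1}\|^q&\le(1-q\mu a_k+o(a_k))\|y_k\|^q+C_qa_k\big(\nu_k\|y_k\|^{q-1}+\nu_k^2\|y_k\|^{q-2}+\nu_k^q\big)\\&\le(1-q\mu a_k/2)\|y_k\|^q+C_q'a_k\nu_k^q.\end{aligned}$$
Because $a_k\ge a/k$ and $\epsilon_0\le a\mu/4$, we have $\nu_{k+1}^q\ge(1-q\mu a_k/4)\nu_k^q$. The bound $E\|y_k\|^q\le A\nu_k^q$ therefore passes from $k$ to $k+1$ whenever $A\ge4C_q'/(q\mu)$. The finitely many earlier moments are bounded by Lemma 1.

The last claim follows from Markov's inequality, since $\epsilon<\epsilon_0$. ∎

By this lemma and Cauchy–Schwarz, the failure of a w.o.p. event contributes $O(N^{-q})$, for every $q$, to both $E\|x_N-x^*\|^2$ and $E\|x_N-m_N\|^2$. We omit these contributions below.

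## Appendix C. Proof of Lemma 3

Fix a coordinate $i$. Put $y_k=(x_k-m_k)_i$ and $X_k=\operatorname{sgn}(y_k)(y_{k+1}-y_k)$. Then $|y_{k+1}|\ge|y_k|+X_k$, with equality if the sign does not change. If it changes, then $|y_{k+1}|\le|X_k|$. Considering the last sign change gives a version of Lindley's formula [17]:
$$0\le|y_l|-\max_{k_0\le j\le l}\sum_{k=j}^{l-1}X_k\le|y_{k_0}|+\max_{k_0\le k<l}|X_k|.\tag{9}$$
Define $U_k$ by
$$X_k=\sqrt{2a_kb_k}\,G_k-a_kU_k,\qquad G_k=-\operatorname{sgn}(y_k)\,\xi_{k,i}Z_k.\tag{10}$$
Each $G_k$ is standard normal given the past, so the $G_k$ are independent. Note that $\sqrt{2a_kb_k}=\sigma a_k/(2c_k)$.

Let $T$ be the first $k\ge k_0$ with $\|x_k-x^*\|>3/\log N$. For $k<T$, Lemma 1 and (4) give $|U_k|\le C$ and $E_kU_k\ge\kappa-o(1)$. Fix $\kappa'\in(0,\kappa)$. Since $a_N\le a_k\le Ca_N$, Azuma's inequality shows that
$$\sum_{k=j}^{l-1}a_k(E_kU_k-U_k)1\{k<T\}\le a_N\Big[\log^2N+\tfrac12(\kappa-\kappa')(l-j)\Big]$$
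fails with probability at most $\exp(-\log^2N/C)$. It thus holds w.o.p. for all $j<l$. Also $\max_k|G_k|\le\log N$ w.o.p.

Now $y_{k_0}=0$ and $a_N/b_N\asymp N^{-2\gamma}$. Hence (9) gives, w.o.p. for all $l\le\min\{T,N\}$,
$$|y_l|\le\Lambda_l+o(b_N),\qquad \Lambda_l=\max_{k_0\le j\le l}\sum_{k=j}^{l-1}\big(\sqrt{2a_kb_k}\,G_k-\kappa'a_k\big).$$
For a standard Brownian motion $B$, the variable $\Lambda_l/b_N$ has the law of
$$\max_j\big[\sqrt2B(r_j)-\kappa'r_j'\big],\qquad r_j=\sum_{k=j}^{l-1}\frac{a_kb_k}{b_N^2},\qquad r_j'=\sum_{k=j}^{l-1}\frac{a_k}{b_N}\ge\tau^\beta r_j.\tag{11}$$
For $\nu>0$, the variable $\sup_{t\ge0}[\sqrt2B(t)-\nu t]$ is exponential with rate $\nu$. So (11) is dominated by an exponential variable of rate $\kappa'\tau^\beta$. A union bound over $i$ and $l$ proves (7) up to time $\min\{T,N\}$.

If $T\le N$, then (4) and Lemma 2 would give, w.o.p.,
$$\|x_T-x^*\|\le b_N\log^2N+1/\log N+N^{-\epsilon}<3/\log N.$$
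This contradicts the definition of $T$, and (7) follows.

Finally take $l=N$. The mesh of the $r_j$ tends to zero, and $r_{k_0}\to\infty$. If $r_j$ stays bounded, then $N-j=O(N^{2\gamma})=o(N)$, so $r_j'-r_j\to0$. The dominating process $\sqrt2B(t)-\kappa'\tau^\beta t$ is eventually negative. Therefore (11) converges a.s. to $\sup_t[\sqrt2B(t)-\kappa't]$. Dominated convergence gives $E\Lambda_N^2/b_N^2\to2/\kappa'^2$. Sum over $i$ and let $\kappa'\uparrow\kappa$. ∎

## Appendix D. Proof of Lemma 4

Suppose that the target has not been frozen up to time $k$. By (5),
$$S_{k+1}=(1-\lambda)S_k+(x_k-m_k).$$
Induction and (7) give $\lambda\|S_j\|\le b_N\log^2N$ for $j\le k+1$. Both stated bounds follow. The next proposed increment of the target has norm
$$\|\bar x_{k+1}-\bar x_k-\lambda(x_k-\bar x_k)\|\le CN^{-1-\epsilon}+Ca_N/\log^2N\le a_N/\log N.$$
The proposed target is also within $CN^{-\epsilon}+b_N\log^2N$ of $m_{k_0}$. So (4) holds and the induction continues. ∎

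## Appendix E. Proof of Lemma 5

We have $h\asymp N^{-\eta}$, $\gamma\le\eta<1/2$, $M\to\infty$ and $KM\ge W/8$. The plan reaches the first sweep by moving $O(N^{-\epsilon})$ in at least $W/2$ steps. After that it stays within $O(c_N)$ of $z$ and has increments $O(c_N/N)$. As $\epsilon\le\gamma$, it is regular and Lemma 4 applies.

*Weights.* On a sweep, the points $t_k/h$ start at $0$, and their gaps lie between $\gamma/(M+1)$ and $C_0/M$. By Riemann sums, for large $M$ every polynomial $P$ of degree less than $p$ satisfies
$$\frac1M\sum_kP(t_k/h)^2\ge\frac1{C_0}\int_0^{\gamma/2}P(t)^2\,dt.$$
The Gram matrix of the monomials therefore has a bounded inverse. So (6) is solvable, and $\omega_k=V(t_k/h)/(hM)$ for a polynomial $V$ of degree less than $p$ with coefficients bounded by $C_0$. Both the maximum modulus and the total variation of $(\omega_k)$ on the sweep are at most $C_0/(hM)$.

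*Bias.* By (3), (6) and Taylor's formula, each sweep has
$$\Big|\sum_k\omega_kD_\xi(\bar x_k,c_k)-\xi^Tg(z)\Big|\le\sum_k|\omega_k|\frac{L(2\sqrt n\,t_k)^p}{p!}\le C_0n^{p/2}h^{p-1}.$$

*Steering error.* The Hessian of $D_\xi(\cdot,c_k)$ has norm at most $Cc_N$. Hence
$$D_\xi(x_k,c_k)-D_\xi(\bar x_k,c_k)=A_k^T(S_{k+1}-S_k)+O(c_Nb_N^2\log^4N),$$
where $A_k=g(z+2c_j\xi)-g(z+2t_k\xi)$. The maximum norm and the total variation of $A_k$ on a sweep are $O(c_N)$. Those of $\omega_kA_k$ are thus $O(c_N^2/(Nh^2))$. By summation by parts and Lemma 4, the weighted sum of these differences has modulus at most
$$\frac{Cb_N\log^6N}{Nh^2}+\frac{Cc_Nb_N^2\log^4N}h.$$
This is $o(b_N)$, because $\eta<1/2$ and $\eta-\gamma\le3\beta/4$.

*Noise.* What remains is
$$Y=\frac1K\sum_k\omega_k\big[2^n1\{\xi_k=\xi\}\Delta_k-D_\xi(x_k,c_k)\big].$$
The weights are deterministic and the brackets are martingale differences. By (8) and Lemma 2, their second moments are at most $2^n(\sigma^2+o(1))$, and all their higher moments are bounded. Thus $EY^2\le C_02^n/(KMh^2)$, which is the stated bound. Burkholder's inequality gives $\|Y\|_{L^q}\le C_q/(h\sqrt N)$.

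The last claim follows from $1/2-\eta\ge s$ and $(p-1)\eta\ge\min\{s,3\beta/2\}$. ∎

## Appendix F. Proof of Proposition 1

**Upper bound.** Since $\min\{s,\beta\}\ge6\epsilon$, each gradient estimate covered by Lemma 5 has error at most $N^{-2\epsilon}$ w.o.p. Hence w.o.p. $\|\hat H-H(x^*)\|\le CN^{-\epsilon}$. For $\|z-x^*\|\le CN^{-\epsilon}$ and any vector $y$, Taylor's formula then gives
$$\|z-\hat H^{-1}y-x^*\|\le CN^{-\epsilon}\|z-x^*\|+(\mu^{-1}+o(1))\|y-g(z)\|.\tag{12}$$
By induction over the finitely many slots, Lemma 5 applies at every $z_j$. Since $J\epsilon\ge1$, w.o.p.
$$\|z_J-x^*\|\le\frac CN+\frac2\mu\sum_{j<J}\|\check g(z_j)-g(z_j)\|.\tag{13}$$
In Step 5 the target has increments $O(N^{-1-\epsilon})$ w.o.p., so it is not frozen and $m_N=z_J$. Lemmas 3 and 5 give
$$\big(E\|x_N-x^*\|^2\big)^{1/2}\le\big(\sqrt{2n}/\kappa+o(1)\big)b_N+O(N^{-s}).\tag{14}$$
This bounds $R_N^{\rm half}$. The risk $R_N^{\rm all}$ does not depend on $\alpha$. Taking $\alpha=1$, for which $\beta>s$, gives $R_N^{\rm all}=O(N^{-2s})$.

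**Lower bound from the step length.** We show that, for each $f\in\mathcal C$ and any sequence of cube rules,
$$\liminf_{N\to\infty}b_N^{-2}E\|x_N-x^*\|^2\ge2n.\tag{15}$$
This is a discrete counterpart of the comparison argument in [16]. We may pass to a subsequence on which $E\|x_N-x^*\|^2=O(b_N^2)$.

Fix $t>0$ and let $j_0=N-\lceil tb_N/a_N\rceil=N-o(N)$. For $j_0\le k\le N$, Lemmas 1 and 2 give
$$\|x_k-x_N\|_{L^2}\le C\Big(\sum_{j=j_0}^{N-1}a_jb_j\Big)^{1/2}+C\sum_{j=j_0}^{N-1}a_j=O(b_N).$$
So $x_k\to x^*$ in $L^2$, uniformly in this range.

Use (10) with $m_k\equiv x^*$. By Lemmas 1 and 2, $EU_k^2\le C$ and $E_kU_k\le1+\delta_k$, where $\delta_k\ge0$ tends to zero uniformly in $L^2$. Doob's inequality bounds the $L^2$ norm of
$$\max_{j_0\le j\le N}\Big|\sum_{k=j}^{N-1}a_k(U_k-E_kU_k)\Big|$$
by $O(\sqrt{a_Nb_N})=o(b_N)$. The left inequality in (9) holds for any real sequence. Hence, up to an error that is $o(b_N)$ in $L^2$,
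$$|(x_N-x^*)_i|\ge\max_{j_0\le j\le N}\sum_{k=j}^{N-1}\big(\sqrt{2a_kb_k}\,G_k-a_k\big).$$
As in (11), the right side divided by $b_N$ converges in law to $\sup_{0\le r\le t}[\sqrt2B(r)-r]$. The second moment of this limit increases to $2$ as $t\to\infty$. Fatou's lemma and summation over $i$ prove (15).

**Lower bound from the noise.** Take $f(x)=\frac\mu2\|x-x^*\|^2$ with $x^*\in[-A,A]^n$ and $A=n^{-1/2}$. Given the randomness of the rule, the data are equivalent to the $\xi_k$ together with
$$\Delta_k-2\mu c_k\xi_k^Tx_k=-2\mu c_k\xi_k^Tx^*+\sigma Z_k.$$
This Gaussian linear model has Fisher information $\mathcal I=4\mu^2\sigma^{-2}\sum_{k<N}c_k^2$ for each coordinate.

Give the coordinates independent priors with density $A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$. The van Trees inequality [18] bounds the Bayes mean squared error of each coordinate below by $(\mathcal I+\pi^2/A^2)^{-1}$, even when the other coordinates are known. Thus
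$$R_N^{\rm all}\ge\frac n{\mathcal I+\pi^2n}\sim\frac{n(1-2\gamma)\sigma^2}{4\mu^2c^2}N^{-(1-2\gamma)}.\tag{16}$$

**Lower bound from the smoothness.** We use a two-point argument as in [8], with a radial cutoff as in [10]. Let $\varphi$ be smooth, with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. Put $\psi(x)=\delta\,e_1^Tx\,\varphi(\|x\|^2)$. By the chain rule, we can choose $\delta>0$ independently of $n$ so that $|\psi|\le\sigma$ and $\|\nabla^j\psi\|\le(L-\mu)/2$ for $2\le j\le p$.

For $0<h\le\min\{1,c_N\}$, set
$$f_0(x)=\frac{\mu+L}4\|x\|^2,\qquad f_1(x)=f_0(x)+h^p\psi(x/h).$$
Both functions satisfy the derivative bounds of $\mathcal C$, and both minimizers lie in the ball of radius $h$. The minimizers are at least $\|\nabla f_1(0)\|/L=\delta h^{p-1}/L$ apart.

Let $P_0,P_1$ be the laws of the data. Let $\mathcal A_k$ be the event that one of $x_k\pm c_k\xi_k$ lies in the open ball of radius $h$. At most one of the two can, so the chain rule for Kullback–Leibler divergence gives
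$${\rm KL}(P_0\|P_1)\le\tfrac12h^{2p}\sum_{k<N}P_0(\mathcal A_k).\tag{17}$$
For minimizers at distance $d$, the Le Cam and Pinsker inequalities [19, Chapter 2] show that the larger of the two risks is at least $d^2(1-\sqrt{{\rm KL}/2})/8$. Consequently,
$${\rm KL}(P_0\|P_1)\le1\quad\Longrightarrow\quad\sup_{f\in\mathcal C}E\|x_N-x^*\|^2\ge h^{2p-2}/C_0.\tag{18}$$

The $2^n$ points $x_k+c_k\xi$, $\xi\in Q$, are at mutual distance at least $2h$. At most one of them lies in the open ball. Since $\xi_k$ is drawn after $x_k$, every rule has $P_0(\mathcal A_k)\le2^{1-n}$. If $\gamma<1/(2p)$, then $h=(2^n/N)^{1/(2p)}$ is admissible for large $N$, and
$$R_N^{\rm all}\ge C_0^{-1}(2^n/N)^{(p-1)/p}.\tag{19}$$

Bounds (14), (15), (16) and (19) prove the stated orders. Finally, $\sum(a_k/c_k)^2<\infty$ is equivalent to $\beta>1/2-\gamma$, which implies $\beta>s$. ∎

## Appendix G. Proof of Proposition 2

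**(i)** Combine (15) with (14) for the cube variant, where $\kappa=1$. The stated expression equals $2nb_N^2$.

**(ii)** The lower bound is (16). Here $s=1/2-\gamma$. For the upper bound, we replace Step 4 of Algorithm 1 by one more Newton step from $z=z_J$. Define
$$g_k(x)=2^{-n}\sum_{\xi\in Q}\frac{D_\xi(x,c_k)}{2c_k}\,\xi.$$
Then $E_k\hat g_k=g_k(x_k)$, and $g_k$ is $nL$-Lipschitz. Taylor's formula gives
$$g_k(z)-g(z)=\sum_{3\le j<p}c_k^{j-1}\mathcal L_j\big(\nabla^jf(z)\big)+O(c_k^{p-1}),\tag{20}$$
where the $\mathcal L_j$ are known linear maps.

Put $\ell=N^{-s/(p-1)}\le N^{-\epsilon}$. Since $\gamma>1/(2p)$, we have $c_N=o(\ell)$. Between times $2\tau N$ and $3\tau N$, compute $\check g$ on the grid $z+\ell\{0,\dots,p-2\}^n$, using slots of equal length $W\asymp N$. Fit a polynomial of total degree $p-2$ to each component by least squares.

Such polynomials are determined by their values on the grid, and the Taylor remainder of $g$ there is $O(\ell^{p-1})=O(N^{-s})$. By rescaling and Lemma 5, the fit estimates $\nabla^jf(z)$, for $j<p$, with error at most $\mathcal E\ell^{1-j}$ w.o.p., where $\|\mathcal E\|_{L^2}=O(N^{-s})$. Substituting these estimates into the sum in (20) gives vectors $\Gamma_k$ with
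$$\|g_k(z)-g(z)-\Gamma_k\|\le C\mathcal E(c_N/\ell)^2+Cc_N^{p-1}.$$
The right side is $o(N^{-s})$ in $L^2$.

Move the plan linearly back to $z$ by time $4\tau N$, and hold it there for $k\in\mathcal J=[4\tau N,(1-\tau)N)$. The plan remains regular. Set
$$y=\frac{\sum_{k\in\mathcal J}c_k^2(\hat g_k-\Gamma_k)}{\sum_{k\in\mathcal J}c_k^2},\qquad \hat z=z-\hat H^{-1}y.$$
By Lemma 4 and $\beta>s$, w.o.p. $\|g_k(x_k)-g_k(z)\|=o(N^{-s})$ on $\mathcal J$. On a w.o.p. event, $y-g(z)$ therefore differs by $o(N^{-s})$ in $L^2$ from
$$\frac{\sum_{k\in\mathcal J}c_k^2(\hat g_k-E_k\hat g_k)}{\sum_{k\in\mathcal J}c_k^2}.$$
By (8) and Lemma 2, $E\|\hat g_k\|^2=n(\sigma^2+o(1))/(4c_k^2)$. The displayed martingale sum thus has second moment at most $(1+o(1))n\sigma^2/(4\sum_{\mathcal J}c_k^2)$.

Now (12), (13) and Lemma 3 give
$$\limsup_{N\to\infty}N^{1-2\gamma}R_N^{\rm half}\le\frac{n(1-2\gamma)\sigma^2}{4\mu^2c^2\big[(1-\tau)^{1-2\gamma}-(4\tau)^{1-2\gamma}\big]}.$$
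Let $\tau\downarrow0$.

**(iii)** The lower bound is (19). Take $\tau=1/6$. Since $\beta>s\ge1/3$, we have $\eta=1/(2p)>\gamma$, so $h^{2p}=2^n/N$. The number $J$ does not depend on $n$, and $W\ge N/(C_0n^2)$.

Lemma 5 therefore gives $EY^2\le C_0n^2h^{2p-2}$. Each gradient error in (13) is w.o.p. bounded by a variable with second moment at most $C_0n^{p+1}h^{2p-2}$. The term $C/N$ and the final steering error are $o(h^{p-1})$ in $L^2$. This proves the upper bound. ∎

## Appendix H. Proof of Proposition 3

Suppose that the bound fails, and choose $\chi$ with
$$\max\Big\{\gamma,\ \frac{1+2\gamma}{4p-2}\Big\}<\chi<\frac r{p-1}.$$
Use $f_0,f_1$ from Appendix F with $h=N^{-\chi}$. For large $N$ we have $h\le c_N/2$, so $\mathcal A_k$ implies $\|x_k\|\ge c_k/2$. The minimizer of $f_0$ is $0$, and Markov's inequality gives $P_0(\mathcal A_k)\le Ck^{2\gamma-2r}$. By (17),
$${\rm KL}(P_0\|P_1)\le CN^{-2p\chi}\big(\log N+N^{1+2\gamma-2r}\big)\to0,$$
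because $2p\chi+2r>(4p-2)\chi>1+2\gamma$. Then (18) gives risk at least $N^{-2(p-1)\chi}/C_0$, contradicting $r>(p-1)\chi$.

Finally, if $\gamma<1/(2p)$, then $(1+2\gamma)/(4p-2)<(p+1)/(p(4p-2))<1/(2p)$. The bound is therefore smaller than $(p-1)/(2p)=s$. ∎
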